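# Private Algorithms, Coordinate by Coordinate: Removing the Cost of Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a composition theorem for sample-and-aggregate. Given $\tilde O(t+\sqrt{tm})$ records, one can privately answer $m$ adaptive queries about arbitrary functions of random subsamples of size $t$. Advanced composition needs about $t\sqrt m$ records. Our answers refer to a hidden reweighting of the data that loses a small fraction of its mass, and the bound is optimal up to logarithmic factors.

We apply the theorem to the linear feasibility problem in $d$ variables. Suppose the constraint normals come from a public set of polynomial size and condition number $\kappa$, and the right-hand sides from a set of size $X$. We privately find a point that violates $\tilde O\big(d\,((\log^*X)^2+\log\kappa)\big)$ constraints. We also obtain a black-box, polynomial-time transformation of robust estimators into private ones.

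## 1 Introduction

Many private algorithms for high-dimensional problems build their output one piece at a time. Each piece is chosen by a private subroutine, and a composition theorem accounts for the total privacy loss. The guarantee is the following.

**Definition 1.1** ([DMNS06]). A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all datasets $S,S'$ that differ in one record. For an interactive algorithm, this must hold for the sequence of answers, against every adaptive analyst.

Such algorithms pay for the dimension twice. Already one piece may require $t\approx d$ records, even without privacy. Composing $m\approx d$ pieces then multiplies the sample complexity by $\sqrt m$. In this work we ask whether these two costs must multiply.

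### 1.1 Existing Results

The question is prominent in private learning of halfspaces over a grid of side $X$ in $\mathbb R^d$. Beimel, Moran, Nissim and Stemmer [BMNS19] gave a coordinate-by-coordinate learner with about $d^{4.5}\,2^{O(\log^*X)}$ samples. Kaplan, Mansour, Stemmer and Tsfadia [KMST20], whose paper is our starting point, reduced learning to the *linear feasibility problem*: satisfy most constraints of a feasible system of linear inequalities. They solved both problems with about $d^{2.5}\,2^{O(\log^*X)}$ samples, and asked how close one can get to $d\log^*X$.

For $d=1$, Cohen et al. [CLNSS23] achieved $\tilde O(\log^*X)$. Nissim, Tsfadia and Yan [NTY25] used this to obtain $\tilde O(d^{5.5}\log^*X)$; see [KT26] for further work on this approach. Moran and Yan [MY26] obtained a linear dependence on $d$ for linear equations, and a nearly linear dependence on the Littlestone dimension in general. For inequalities, however, that dimension grows with $\log X$. Stemmer and Tsfadia [ST26] ruled out a general bound that is polynomial in the VC dimension and in $\log^*$ of the Littlestone dimension.

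The algorithm of [NTY25] uses *sample-and-aggregate* [NRS07]: evaluate a non-private function on subsamples of size $t$, and aggregate the results privately. By advanced composition [DRV10], doing so $m$ times takes $\tilde O(t\sqrt m)$ records; see [FS17]. To our knowledge, no better bound was known for arbitrary functions.

### 1.2 Our Results

Our main result removes this multiplication, provided that the algorithm may give up a small part of the data. Throughout, $\tilde O$ hides factors polynomial in $1/\varepsilon$ and in the logarithms of $1/\delta$, the dataset size, and the displayed quantities.

**Theorem 1.2** (Composition, Informal). *There is an $(\varepsilon,\delta)$-differentially private algorithm that, given $n=\tilde O(t+\sqrt{tm}/\alpha)$ records, answers $m$ adaptive queries. A query is an arbitrary function of a random subsample of expected size at most $t$. The answer is its mean up to a small constant, if the function is bounded, or its dominant value, if there is one. The subsample is drawn using hidden weights that lose at most an $\alpha$ fraction of the total weight. The algorithm needs only black-box access to the queries and runs in time $\mathrm{poly}(n,m,1/\delta)$.*

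In particular, up to $t$ queries cost as much as one query, apart from logarithmic factors. The bound $\sqrt{tm}$ cannot be improved (Appendix A.2).

**The Linear Feasibility Problem.** Here each record is a constraint $\langle a,\theta\rangle\ge b$, with $a$ in a public set $\mathcal V\subset\mathbb R^d$ and $b$ in a public set of size $X$. The *condition number* $\kappa$ of $\mathcal V$ is the largest coefficient needed to express one of its vectors in a basis taken from $\mathcal V$. For totally unimodular systems, such as difference constraints $\theta_i-\theta_j\ge b$, we have $\kappa=1$.

**Theorem 1.3** (Linear Feasibility, Informal). *If $|\mathcal V|\le\mathrm{poly}(d)$, there is an $(\varepsilon,\delta)$-differentially private algorithm that, given a feasible system, finds a point violating $\tilde O\big(d\,((\log^*X)^2+\log\kappa)\big)$ constraints.*

No margin is assumed: the feasible region may be lower-dimensional, or have wildly different widths in different directions. Theorem 1.3 does not settle the question of [KMST20] for general halfspaces, whose possible normals are too many and too badly conditioned.

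**From Robustness to Privacy.** Hopkins, Kamath, Majid and Narayanan [HKMN23] and Asi, Ullman and Zakynthinou [AUZ23] showed that robust estimators can be made private. Their black-box reductions are not efficient in general. Ours is, and it only needs robustness to deletions.

**Theorem 1.4** (Robust Estimators, Informal). *Suppose that an estimator finds a parameter in $\mathbb R^D$ up to Euclidean error $r$ from $t$ samples, even if an $O(\alpha)$ fraction of them is deleted. Then an $(\varepsilon,\delta)$-differentially private estimator achieves error $3r$ from $n=\tilde O(t+\sqrt{tD}/\alpha)$ samples. It uses $\mathrm{poly}(n,D,1/\delta)$ time and calls to the original estimator.*

**The Reweighting Method.** By Parseval's identity, the squared influences of the records on one query have a bounded sum. Hence $m$ queries can depend heavily on only about $m$ records, and it is natural to delete those. The difficulty is that the influence of a record depends on the other records. The presence of $x$ can cause the deletion of $y$, which prevents the deletion of $z$, and so on. Such a cascade can reveal $x$.

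We replace deletions by a noisy update of the logarithms of the weights. Each weight drifts down in proportion to its record's influence, counting interactions of all orders. Gaussian noise is added in the directions to which the query is sensitive. The two terms are matched so that the update contracts: whenever a query could distinguish two nearby weight vectors, it brings them closer together. The total privacy loss then telescopes.

### 1.3 Other Related Work

Charging privacy loss to individual records appears in [KMS21, FZ21, CL23]. There, the charge to a record is determined by that record and the interaction so far, so cascades do not arise. Brown, Hopkins and Smith [BHS23] stably down-weight outliers for the mean and covariance. Blanc [Bla23] showed that subsampling queries compose well in adaptive data analysis, using an average-case notion of stability rather than differential privacy.

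Trading noise against the distance between two trajectories is the idea behind privacy amplification by iteration [FMTT18]. Our view of the noise as a hidden measurement is inspired by stochastic localization [Eld13]. Lemma 3.6 is a variant of the reduction from privacy to replicability of [BGH+23].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|Z\|_k=(\mathbb E\|Z\|^k)^{1/k}$ for a random vector $Z$. The positive part $[\cdot]_+$ is taken coordinatewise. For $v\in[0,1]^n$, the notation $T\sim v$ means that $T\subseteq[n]$ contains each $z$ independently with probability $v_z$. The records of $S$ indexed by $T$ form $S_T$. We assume $\varepsilon,\delta\in(0,1]$.

### 2.1 Preliminaries from Differential Privacy

Privacy parameters add up under adaptive composition. We also use two standard algorithms.

**Theorem 2.1** (Exponential mechanism [MT07]). *Given a finite set $\mathcal C$ and a score of sensitivity $1$, there is an $(\varepsilon,0)$-differentially private algorithm that with probability $1-\beta$ returns a candidate whose score is within $\frac2\varepsilon\ln(|\mathcal C|/\beta)$ of the maximum.*

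**Theorem 2.2** (Interior point [CLNSS23], as stated in [NTY25]). *Let $\mathcal Y$ be a finite ordered set. There is an $(\varepsilon,\delta)$-differentially private algorithm that, given $O\big(\frac{\log^*|\mathcal Y|}{\varepsilon}\log^2\frac{\log^*|\mathcal Y|}{\beta\delta}\big)$ or more elements of $\mathcal Y$, returns with probability $1-\beta$ an element between their minimum and their maximum.*

### 2.2 Preliminaries from Probability

**Fact 2.3** (See [Pin94]). Let $k\ge2$. For a fixed vector $a$ and a mean-zero random vector $Z$, we have $\|a+Z\|_k^2\le\|a\|^2+k\|Z\|_k^2$. If $Z$ is Gaussian, then $\|Z\|_k^2\le k\,\mathbb E\|Z\|^2$.

**Fact 2.4** (Parseval; see [O'D14]). Let $f$ be a vector-valued function of $T\sim q$, and regard $\mathbb Ef(T)$ as a multilinear function of $q$. Let $\hat f(J)$ be its mixed partial derivative in the variables of $J$, multiplied by $\prod_{\omega\in J}\sqrt{q_\omega(1-q_\omega)}$. Then $\sum_J\|\hat f(J)\|^2=\mathbb E\|f(T)\|^2$.

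**Fact 2.5** (Correlated sampling; see [Hol09]). For every finite set there is a random map that sends each distribution $\mu$ on the set to a sample from $\mu$, such that the images of $\mu$ and $\mu'$ differ with probability at most $2\,\mathrm{TV}(\mu,\mu')$.

### 2.3 Hyperplanes

**Fact 2.6.** Any $H$ affine functions on $\mathbb R^d$ realize at most $(2H+1)^d$ sign patterns in $\{-,0,+\}^H$.

## 3 Answering Queries about Subsamples

Fix a dataset $S$ of $n$ records, a number $M$ of subsamples, and a total sampling rate $p$. In Theorem 1.2, $p=t/n$.

**Definition 3.1.** A *query* is a randomized function $\phi$ of $M$ lists of records. A *mean query* takes values in the unit ball of a Euclidean space. A *mode query* takes values in an arbitrary set, finitely many on each input; we identify these values with orthonormal vectors. The *value* of the query under weights $w\in[0,1]^n$ is
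$$F(w)=\mathbb E\,\phi(S_{T_1},\dots,S_{T_M}),\qquad T_1,\dots,T_M\sim \tfrac pM\,w\ \text{ independently.}$$

For a mode query, the coordinate $F_y(w)$ is the probability of the outcome $y$.

For $m$ queries we use the following parameters, where $c_0$ is a sufficiently large absolute constant:
$$k=\Big\lceil c_0\log\frac{2m}{\varepsilon\delta}\Big\rceil,\quad c=\frac{20k}{\varepsilon},\quad \eta=600c^2k^3,\quad C=2k^3\eta,\quad K=8\eta C .$$
The choice of $c_0$ ensures that $k\ge20$, $2^{-k}\le\delta$, $\eta2^{-k}\le1/m$ and $2m\sqrt\eta\,e^{-k/2}\le1$. We assume $p\le1/K$ and put $\nu=2Cp$, so that $4\eta\nu\le1$.

### 3.1 Measuring the Influence of Records

We write the weights as $w_z=e^{-u_z}$ with $u\in\mathbb R^n_{\ge0}$. Let $\Omega=[n]\times[M]$ and $\Omega_z=\{z\}\times[M]$. The tuple $(T_1,\dots,T_M)$ is a random subset of $\Omega$. Let $f$ be the expectation of $\phi$ over its own coins, as a function of this subset; then $\|f\|\le1$.

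If each $\omega\in\Omega$ is given its own weight $w_\omega$, then $F$ is multilinear. For $J\subseteq\Omega$, let $\partial_JF$ be its mixed partial derivative, and define
$$G_J(u)=(CM)^{|J|/2}\Big(\prod_{\omega\in J}w_\omega\Big)\,\partial_JF,\qquad\text{evaluated at } w_\omega=e^{-u_z}\text{ for }\omega\in\Omega_z .$$
Thus $G_\emptyset=F$. Let $q_\omega=pw_\omega/M$. With the notation of Fact 2.4,
$$\|G_J\|^2=\Big(\prod_{\omega\in J}\frac{CMq_\omega}{1-q_\omega}\Big)\|\hat f(J)\|^2\le\nu^{|J|}\,\|\hat f(J)\|^2.\tag{1}$$

We treat the array $G=(G_J)_J$ as one long vector. For arrays $H,V$ of this shape, define vectors in $\mathbb R^n$ by
$$(P_HV)_z=\sum_J|J\cap\Omega_z|\,\langle H_J,V_J\rangle,\qquad (Q_HV)_z=\frac1{\sqrt{CM}}\sum_J\ \sum_{\omega\in\Omega_z\setminus J}\langle H_{J\cup\{\omega\}},V_J\rangle .$$
We view $P_H$ and $Q_H$ as matrices acting on $V$. The *influence* of record $z$ is $r_z=(P_GG)_z\ge0$.

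**Claim 3.2.** *Let $B=P_G+Q_G$, and let $\xi$ be a standard Gaussian array.*

1. *The derivative of $G(u)$ in direction $\Delta\in\mathbb R^n$ is $-B^{\top}\Delta$.*
2. *For every array $H$, the variance of $(Q_H\xi)_z$ is at most $(P_HH)_z/C$. Hence $\mathbb E\|Q_H\xi\|^2\le\frac1C\sum_J|J|\,\|H_J\|^2$.*
3. *$\sum_zr_z\le\nu$ and $\|B\|_{\rm op}^2\le4\nu\le1/\eta$.*
4. *If $V=B^\top\Delta$, then $\sum_J|J|\,\|V_J\|^2\le k\|V\|^2+2^{-k}\|\Delta\|^2$.*

*Proof.* Since $\partial_JF$ does not depend on the variables in $J$,
$$\frac{\partial G_J}{\partial u_z}=-|J\cap\Omega_z|\,G_J-\frac1{\sqrt{CM}}\sum_{\omega\in\Omega_z\setminus J}G_{J\cup\{\omega\}}.$$
This is Item 1. Item 2 follows by applying Cauchy–Schwarz to the inner sum in $Q_H$, which has at most $M$ terms.

As $\nu\le1/4$, we have $j^2\nu^j\le\nu$ for all integers $j\ge0$. So (1) and Parseval give $\sum_J|J|^2\|G_J\|^2\le\nu$. This sum bounds $\sum_zr_z$ and the squared Frobenius norms of $P_G$ and $Q_G$, which proves Item 3.

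For Item 4, Cauchy–Schwarz gives
$$\|V_J\|^2\le2\|\Delta\|^2\Big(|J|^2\|G_J\|^2+\sum_{\omega\notin J}\|G_{J\cup\{\omega\}}\|^2\Big).$$
The sets with $|J|>k$ therefore contribute at most
$$4\|\Delta\|^2\sum_{|J|>k}|J|^3\|G_J\|^2\le4\|\Delta\|^2\max_{j>k}j^34^{-j}\le2^{-k}\|\Delta\|^2 .$$
The other sets contribute at most $k\|V\|^2$. ∎

### 3.2 The Algorithm

For mode queries we use the smooth threshold $\pi(t)=a^k/(a^k+b^k)$, where $a=[t-\frac12]_+$ and $b=[\frac34-t]_+$. It equals $0$ for $t\le\frac12$ and $1$ for $t\ge\frac34$.

> **Algorithm $\mathcal A_{\rm Reweight}$**
>
> (i) Set $u=0\in\mathbb R^n$. This state is never published.
>
> (ii) For each of the at most $m$ queries, compute $F$, $G$ and $r$ at the current state $u$, and do the following.
>
> - (a) For a mean query, answer $F+\mathcal N(0,\frac1{256k}I)$. For a mode query, answer $y$ with probability $\pi(F_y)$, and $\perp$ with the remaining probability.
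> - (b) Draw a fresh standard Gaussian array $\xi$, and set $u\leftarrow\big[u+\frac\eta2\,r-\eta\,Q_G\,\xi\big]_+$.

At most one $y$ has $F_y>\frac12$, so Step (a) is well defined. An outcome with $F_y\ge\frac34$ is always returned, and an outcome with $F_y\le\frac12$ never is.

**Theorem 3.3** (Restatement of Theorem 1.2). *Let $p\le1/K$. Then $\mathcal A_{\rm Reweight}$ is $(\varepsilon,\delta)$-differentially private. Moreover, let $\Gamma=Kpm/\beta$. With probability $1-\beta$ there is a set $R$ of at most $\Gamma$ records such that, in every round,*
$$w_z\ge1/e\ \text{ for all }z\notin R,\qquad\text{and}\qquad\sum_z(1-w_z)^2\le\Gamma .$$

By Cauchy–Schwarz, the lost weight $\sum_z(1-w_z)$ is at most $\sqrt{n\Gamma}=\sqrt{Ktm/\beta}$, which gives the bound in Theorem 1.2. The running time is treated in Appendix A.1. We first bound what a single answer reveals.

**Claim 3.4.** *Suppose that $F$ moves with velocity $v$, and let $\psi(v)$ be the derivative of the log-likelihood of the answer in Step (a). Then $\psi(v)$ is linear in $v$, has mean zero, and satisfies $\|\psi(v)\|_k\le16k\|v\|$.*

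*Proof.* For a mean query, $\psi(v)$ is a centered Gaussian of variance $256k\|v\|^2$, and Fact 2.3 applies.

For a mode query, $\psi=0$ unless some $F_y$ lies in $(\frac12,\frac34)$. In that case $a+b=\frac14$, and $\pi'=\pi(1-\pi)\lambda$ with $\lambda=k/(4ab)$. So $\psi(v)$ equals $(1-\pi)\lambda v_y$ with probability $\pi$, and $-\pi\lambda v_y$ otherwise. Its mean is zero, and its $k$-th absolute moment is at most $\pi(1-\pi)\lambda^k|v_y|^k$. Since $\pi(1-\pi)\le(\min\{a,b\}/\max\{a,b\})^k$, we get $\|\psi(v)\|_k\le k|v_y|/(4\max\{a,b\}^2)\le16k|v_y|$. ∎

The next lemma is the heart of the proof. Its bound depends on the number of queries only through $k$.

**Lemma 3.5.** *Fix an analyst. Consider a family of executions of $\mathcal A_{\rm Reweight}$, indexed by a real parameter $s$, of one of the following types.*

1. *The dataset is fixed, and the initial state moves at unit speed along a segment in $\mathbb R^n_{\ge0}$.*
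2. *The datasets $S,S'$ differ only in record $x$, and the initial state is $ke_x$. Each query uses the function $(1-s)f+sf'$, where $s\in[0,1]$ and $f,f'$ are its functions on $S,S'$.*

*Then for every event $\mathcal E$ about the answers, the map $s\mapsto\Pr_s[\mathcal E]^{1/k}$ is $\frac2{ck}$-Lipschitz.*

*Proof.* Extend the transcript by the analyst's coins and, in each round, by the array $Y=G+\xi$. Step (b) can then be written as
$$u\leftarrow\big[u+\tfrac\eta2P_GG+\eta\,Q_G(G-Y)\big]_+.\tag{2}$$
For a fixed extended transcript, all the queries are fixed. By (2), the states and the density $\mu_s$ of the transcript are Lipschitz functions of $s$. By Fubini's theorem, for almost every $s$ the derivatives below exist almost surely. Fix such an $s$, and draw the transcript from $\mu_s$.

Before a given round, let $\Delta$ be the derivative of the state, and let $\Sigma$ be the derivative of the log-density of the transcript so far. We track the vector $\Lambda=(\Delta,c\Sigma)\in\mathbb R^{n+1}$.

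*One round.* Condition on the past. By Claim 3.2(1), the derivative of $G$ is $V=V^0+E$, where $V^0=-B^\top\Delta$. Here $E=0$ in type 1. In type 2, $E$ is the array built from $f'-f$ in the way that $G$ is built from $f$.

Differentiate (2) with $Y$ held fixed. Before the positive part is taken, the new derivative of the state is
$$\Delta+\eta P_GV+\eta Q_GV+\eta Q_V(G-Y)=\Delta+\eta BV-\eta Q_V\xi .$$
Taking the positive part cannot increase the absolute value of any coordinate of this derivative. Meanwhile $\Sigma$ increases by $\langle\xi,V\rangle+\psi(V_\emptyset)$. So the new $\Lambda$ is no longer than
$$\underbrace{(\Delta+\eta BV^0,\ c\Sigma)+Z(V^0)}_{\text{main part}}\;+\;\underbrace{(\eta BE,\ 0)+Z(E)}_{\text{extra part}},$$
where $Z(H)=\big(-\eta Q_H\xi,\ c\langle\xi,H\rangle+c\,\psi(H_\emptyset)\big)$ has mean zero. By Fact 2.3 and Claims 3.2(2) and 3.4,
$$\|Z(H)\|_k^2\le\frac{k\eta^2}C\sum_J|J|\,\|H_J\|^2+(17ck)^2\|H\|^2\le\frac\eta{2k^2}\sum_J|J|\,\|H_J\|^2+\frac\eta{2k}\|H\|^2.\tag{3}$$

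*The main part.* Since $B^\top\Delta=-V^0$ and $\eta\|B\|_{\rm op}^2\le1$,
$$\|\Delta+\eta BV^0\|^2=\|\Delta\|^2-2\eta\|V^0\|^2+\eta^2\|BV^0\|^2\le\|\Delta\|^2-\eta\|V^0\|^2 .$$
By (3) and Claim 3.2(4), $k\|Z(V^0)\|_k^2\le\eta\|V^0\|^2+\eta2^{-k}\|\Delta\|^2$. Thus the contraction pays for the noise. By Fact 2.3, the conditional $k$-norm of the main part is at most $\sqrt{1+1/m}\,\|\Lambda\|$.

*The extra part.* This occurs only in type 2. The function $f'-f$ has norm at most $2$ and vanishes unless $x$ is sampled, so $\mathbb E\|f'-f\|^2\le4pw_x\le w_x$. By (1), both $\|E\|^2$ and $\sum_J|J|\,\|E_J\|^2$ are at most $w_x$. By Claim 3.2(3) and (3), the conditional $k$-norm of the extra part is at most $2\sqrt{\eta w_x}$.

The weight $w_x$ stays small. In each round, $u_x$ increases by at least $\frac\eta2r_x$ plus a centered Gaussian of variance at most $\eta^2r_x/C$. As $k\eta\le C$, the process $e^{-ku_x/2}$ is a supermartingale. Hence the unconditional $k$-norm of $\sqrt{w_x}$ is at most $e^{-k/2}$ in every round.

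*All rounds.* By Minkowski's inequality, each round multiplies the unconditional $\|\Lambda\|_k$ by at most $\sqrt{1+1/m}$. In type 2 it also adds at most $2\sqrt\eta\,e^{-k/2}\le1/m$. Initially $\|\Lambda\|=1$ in type 1 and $\|\Lambda\|=0$ in type 2. So at the end $\|\Lambda\|_k\le\sqrt e\le2$, and therefore $\|\Sigma\|_k\le2/c$.

The derivative of $\mu_s$ is $\mu_s\Sigma$ where $\mu_s>0$, and it is zero where $\mu_s=0$. By Hölder's inequality, for almost every $s$,
$$\Big|\frac d{ds}\Pr_s[\mathcal E]\Big|\le\mathbb E\big[\mathbf 1_{\mathcal E}\,|\Sigma|\big]\le\frac2c\,\Pr_s[\mathcal E]^{1-1/k}.$$
Integrating this inequality proves the lemma. ∎

*Proof of Theorem 3.3.*

**Utility.** Let $\bar u_z$ be $u_z$, frozen at the first time it exceeds $1$. While $u_z\le1$, the conditional expectation of the next value of $u_z^2$ is at most
$$\big(u_z+\tfrac\eta2r_z\big)^2+\eta^2r_z/C\le u_z^2+2\eta r_z .$$
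Let $\Psi_j=\sum_z\bar u_z^2$ after $j$ rounds. By Claim 3.2(3), $\Psi_j+2\eta\nu(m-j)$ is a nonnegative supermartingale. So with probability $1-\beta$, all the $\Psi_j$ are at most $2\eta\nu m/\beta\le\Gamma$. Let $R$ be the set of records that are ever frozen. Then $|R|\le\Gamma$, and $1-w_z\le\min\{u_z,1\}\le\bar u_z$ in every round.

**Privacy.** Let $S,S'$ differ in record $x$. Connect the two executions by three legs. First move the initial state from $0$ to $ke_x$ on $S$. Then interpolate from $S$ to $S'$. Finally move the initial state back to $0$ on $S'$. The total length is $2k+1$, so Lemma 3.5 gives
$$\Pr_S[\mathcal E]^{1/k}\le\Pr_{S'}[\mathcal E]^{1/k}+\frac5c=\Pr_{S'}[\mathcal E]^{1/k}+\frac\varepsilon{4k}.$$
If $\Pr_{S'}[\mathcal E]^{1/k}\ge\frac14$, then $\Pr_S[\mathcal E]\le(1+\varepsilon/k)^k\Pr_{S'}[\mathcal E]\le e^\varepsilon\Pr_{S'}[\mathcal E]$. Otherwise $\Pr_S[\mathcal E]\le2^{-k}\le\delta$. ∎

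### 3.3 Running Private Aggregators

A mode query can simulate any sufficiently private aggregator.

**Lemma 3.6.** *Let $\mathcal B$ be an algorithm with finite range whose input is $M$ subsamples, grouped into $\ell$ blocks. Suppose that $\mathcal B$ is $(\varepsilon_0,\delta_0)$-differentially private with respect to replacing one block, where $\ell(\varepsilon_0^2+4\delta_0)\le10^{-4}$. For each $w$, let $\mathrm{Good}(w)$ be a set that contains the output of $\mathcal B$ with probability at least $1-\beta_0$ when the subsamples are drawn with weights $w$.*

*Then there is a randomly chosen mode query with the following property. Whatever the current weights $w$ are, the answer is $\perp$ with probability at most $0.08$, and it is an output outside $\mathrm{Good}(w)$ with probability at most $2\beta_0$.*

*Proof.* Let $\mu,\mu'$ be the output distributions of $\mathcal B$ on inputs that differ in one block. At a point where $\mu\ge\mu'$, we have $\sqrt\mu-\sqrt{\mu'}\le\frac{\varepsilon_0}2\sqrt\mu+\sqrt{[\mu-e^{\varepsilon_0}\mu']_+}$. The other case is symmetric. Squaring and summing gives $\|\sqrt\mu-\sqrt{\mu'}\|^2\le\varepsilon_0^2+4\delta_0$.

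Now let $\mu,\mu'$ come from two independent inputs. The Efron–Stein inequality over the $\ell$ blocks gives $\mathbb E\|\sqrt\mu-\sqrt{\mu'}\|^2\le10^{-4}$, so $\mathbb E\,\mathrm{TV}(\mu,\mu')\le0.01$.

Draw the map of Fact 2.5, and let the query apply it to the output distribution of $\mathcal B$. On average over the map, $1-\max_yF_y\le1-\sum_yF_y^2$ is at most $0.02$. The total $F$-mass outside $\mathrm{Good}(w)$ is on average at most $\beta_0$. Both conclusions follow from Markov's inequality. ∎

## 4 The Linear Feasibility Problem

Let $\mathcal V$ be a public set of $N$ nonzero vectors that span $\mathbb R^d$, and let $\mathcal X\subset\mathbb R$ be a public set of size $X$. Record $z$ is a pair $(a_z,b_z)\in\mathcal V\times\mathcal X$. Its *slack* at $\theta$ is $\mathrm{sl}_z(\theta)=\langle a_z,\theta\rangle-b_z$, and it is satisfied if the slack is nonnegative.

**Definition 4.1.** The *condition number* $\kappa\ge1$ of $\mathcal V$ is the largest absolute value of a coefficient in the expansion of a vector of $\mathcal V$ in a basis contained in $\mathcal V$.

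Fix a public cube that meets every feasible system; there are only finitely many systems. Let $\mathcal K_T$ be the set of points in the cube that satisfy $S_T$. For $a\in\mathbb R^d$, put
$$\mathrm{low}_a(T)=\min_{\theta\in\mathcal K_T}\langle a,\theta\rangle,\qquad \mathrm{wid}_a(T)=\max_{\theta\in\mathcal K_T}\langle a,\theta\rangle-\mathrm{low}_a(T),$$
and set both to $0$ if $\mathcal K_T$ is empty. Every vertex is determined by $d$ hyperplanes. So for $a\in\mathcal V$, these numbers lie in a public set $\mathcal Y$ of size $(2NX)^{O(d)}$.

In the utility analysis, $S$ is feasible, and we fix a solution $\theta^*$ in the cube. It belongs to every $\mathcal K_T$. We first locate $\theta^*$ in $d$ directions, each at its own scale. We then build a small public set that contains a good point.

### 4.1 Locating a Solution

Suppose that $v_1,\dots,v_{i-1}\in\mathcal V$ have been chosen, and let $\mathcal V_i=\mathcal V\setminus\mathrm{span}(v_1,\dots,v_{i-1})$. Write $q=p/M$. A triple $(v_i,\rho_i,y_i)$ with $v_i\in\mathcal V_i$ is *good* for weights $w$ if
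$$|\langle v_i,\theta^*\rangle-y_i|\le\rho_i\qquad\text{and}\qquad\Pr_{T\sim qw}[\mathrm{wid}_a(T)\ge\rho_i]\ge0.4\ \text{ for all }a\in\mathcal V_i.\tag{4}$$

**Lemma 4.2.** *There is an aggregator that satisfies the assumptions of Lemma 3.6 for this notion of goodness, with $M=(\log^*X)^2\cdot\mathrm{polylog}(N,\log^*X,1/\beta_0)$.*

*Proof.* Use $\ell$ blocks of $h$ subsamples each, with $h$ odd. Let $\varepsilon_0=1/(200\sqrt\ell)$ and $\delta_0=10^{-5}/\ell$. Split this budget equally among three steps.

1. Each block computes $\min_{a\in\mathcal V_i}\mathrm{median}_T\,\mathrm{wid}_a(T)$. Let $\rho_i$ be an interior point of these numbers.
2. Choose $v_i\in\mathcal V_i$ by the exponential mechanism. The score of $a$ is the sum, over blocks, of the fraction of subsamples with $\mathrm{wid}_a(T)\le\rho_i$.
3. Each block computes $\mathrm{low}_{v_i}(T)$ for its subsample $T$ of smallest $\mathrm{wid}_{v_i}(T)$. Let $y_i$ be an interior point of these numbers.

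Take $h=O(\log(\ell N/\beta_0))$ and $\ell=(\log^*X)^2\,\mathrm{polylog}(N,\log^*X,1/\beta_0)$. Then the following all hold with probability $1-\beta_0$. Both interior points are correct (Theorem 2.2). The score of $v_i$ is within $0.05\ell$ of the maximum (Theorem 2.1). In every block and for every $a\in\mathcal V$, the empirical distribution function of $\mathrm{wid}_a$ is within $0.1$ of the true one (the Dvoretzky–Kiefer–Wolfowitz inequality).

In some block all the medians are at least $\rho_i$, which gives the second part of (4). In some block one median is at most $\rho_i$. So some $a\in\mathcal V_i$ has $\Pr[\mathrm{wid}_a\le\rho_i]\ge0.4$, and its score is at least $0.3\ell$. Hence $v_i$ has score at least $0.25\ell$, and $\Pr[\mathrm{wid}_{v_i}\le\rho_i]\ge0.15$.

It follows that every block contains a subsample with $\mathrm{wid}_{v_i}(T)\le\rho_i$. Since $\theta^*\in\mathcal K_T$, all the numbers in Step 3 are within $\rho_i$ of $\langle v_i,\theta^*\rangle$, and so is $y_i$. ∎

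### 4.2 A Small Set of Candidates

Given the $d$ triples, define $\rho(a)=\max\{\rho_i:a\in\mathcal V_i\}$ for $a\in\mathcal V$. The expansion of $a$ in the basis $v_1,\dots,v_d$ uses only vectors $v_i$ with $\rho_i\le\rho(a)$. Let
$$L=\lceil2\ln(4N)\rceil,\qquad\tau_i=\frac{\rho_i}{2LNd\kappa},\qquad\tau(a)=\frac{\rho(a)}{2LNd\kappa}.$$

**Lemma 4.3.** *Let $A\subseteq[n]$, and let $T$ contain each element of $A$ independently with probability $q'$. Suppose that $\Pr[\mathrm{wid}_a(T)\ge\rho(a)]\ge0.4$ for every $a\in\mathcal V$. Then some point $\theta^\circ$ has $\mathrm{sl}_z(\theta^\circ)\ge2\tau(a_z)$ for all but $O(Ld\log(2nN)/q')$ records $z\in A$.*

*Proof.* Given $T$, choose a basis $e_1,\dots,e_d$ from $\mathcal V$ greedily, by increasing width. For $a\in\mathcal V$, let $e(a)$ be the last basis vector in the expansion of $a$. The greedy choice, and the fact that width is a seminorm in $a$, give
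$$\mathrm{wid}_{e(a)}(T)\le\mathrm{wid}_a(T)\le d\kappa\cdot\mathrm{wid}_{e(a)}(T).$$
Let $\Theta_T=\{a\in\mathcal V:\mathrm{wid}_{e(a)}(T)<\rho(a)/(d\kappa)\}$. Vectors in $\Theta_T$ have width less than $\rho(a)$, and the others have width at least $\rho(a)/(d\kappa)$. The set $\Theta_T$ is determined by the basis and by the position of each $\mathrm{wid}_{e_j}(T)$ among $d$ thresholds. So there are at most $(N(d+1))^d$ possibilities for it.

Call $z\in A$ *bad* for a pair $(\theta,\Theta)$ if $\mathrm{sl}_z(\theta)<0$, or if $a_z\notin\Theta$ and $\mathrm{sl}_z(\theta)<\rho(a_z)/(Nd\kappa)$. By Fact 2.6, the number of possible bad sets is at most $W=(4n+1)^d(N(d+1))^d$.

For each $a\in\mathcal V$ take a maximizer of $\langle a,\cdot\rangle$ on $\mathcal K_T$, and let $\theta_T$ be the average of these $N$ points. Every $z\in T$ has $\mathrm{sl}_z(\theta_T)\ge\mathrm{wid}_{a_z}(T)/N$. So $T$ misses the bad set of $(\theta_T,\Theta_T)$.

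Draw $L$ independent copies of $T$. With probability at least $3/4$, none of them misses a possible bad set of size more than $\ln(4LW)/q'$. With probability at least $1-N\cdot0.6^L\ge3/4$, every $a\in\mathcal V$ has width at least $\rho(a)$ in some copy, and so lies outside that copy's $\Theta_T$. Fix copies with both properties, and let $\theta^\circ$ be the average of their points $\theta_T$. A record that is bad for none of the copies has slack at least $\rho(a_z)/(LNd\kappa)=2\tau(a_z)$ at $\theta^\circ$. ∎

The point $\theta^\circ$ may be very far from $\theta^*$. We shorten the difference in the spirit of Frank and Tardos [FT87], using the classical conformal decomposition.

**Claim 4.4.** *Every $v\in\mathbb R^d$ can be written as $\sum_j\lambda_jg_j$, with at most $d$ terms and $\lambda_j>0$, so that the following holds. For $a\in\mathcal V$, every nonzero $\langle a,g_j\rangle$ has the sign of $\langle a,v\rangle$ and absolute value in $[1,\kappa]$.*

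*Proof.* Consider the cone of vectors $g$ such that each $\langle a,g\rangle$ is zero or has the sign of $\langle a,v\rangle$. It is pointed, because $\mathcal V$ spans $\mathbb R^d$. By Carathéodory's theorem, $v$ is a positive combination of at most $d$ extreme rays.

Each extreme ray $g$ is orthogonal to $d-1$ independent vectors of $\mathcal V$. Scale it so that the smallest nonzero $|\langle a',g\rangle|$ over $a'\in\mathcal V$ equals $1$. Expanding any $a\in\mathcal V$ in the basis formed by those $d-1$ vectors and $a'$ gives $|\langle a,g\rangle|\le\kappa$. ∎

**Lemma 4.5.** *From the triples alone one can construct a set $\mathcal C$ with $\log|\mathcal C|=O(d\log(2N\kappa))$ and the following property. Suppose that $|\langle v_i,\theta^*\rangle-y_i|\le\rho_i$ for all $i$. Then for every $\theta^\circ$, some point of $\mathcal C$ satisfies all records $z$ with $\mathrm{sl}_z(\theta^\circ)\ge2\tau(a_z)$.*

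*Proof.* Let $\mathcal J=\{0\}\cup\{\tau_i,\ \tau_i/(d\kappa):i\in[d]\}$, and let $\lfloor\lambda\rfloor_{\mathcal J}$ be the largest element of $\mathcal J$ that is at most $\lambda$. Classify vectors $v$ by the signs of $\langle a,v\rangle\pm\tau$ for all $a\in\mathcal V$ and $\tau\in\mathcal J$. From each class pick a representative $\bar v=\sum_j\lambda_jg_j$, decomposed as in Claim 4.4. Let $\mathcal U$ consist of the resulting vectors
$$v'=\frac1{d\kappa}\sum_j\lfloor\lambda_j\rfloor_{\mathcal J}\,g_j .$$

Let $v$ be in the class of $\bar v$, and let $a\in\mathcal V$. We need two properties.

- *$\langle a,v'\rangle$ lies between $0$ and $\langle a,v\rangle$.* The signs agree. If $\langle a,g_j\rangle\ne0$, then $|\langle a,\bar v\rangle|\ge\lambda_j$, and hence $|\langle a,v\rangle|\ge\lfloor\lambda_j\rfloor_{\mathcal J}$. Summing over $j$ gives $|\langle a,v'\rangle|\le|\langle a,v\rangle|$.
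- *If $\langle a,v\rangle\ge\tau_i$, then $\langle a,v'\rangle\ge\tau_i/(d\kappa)^2$.* We may assume $\tau_i>0$. Then $\langle a,\bar v\rangle\ge\tau_i$, so some $j$ has $\langle a,g_j\rangle\ge1$ and $\lambda_j\ge\tau_i/(d\kappa)\in\mathcal J$.

Next let $H=\lceil2LN(d\kappa)^4\rceil$. Let $\mathcal G$ be the set of points $\theta$ with $\langle v_i,\theta\rangle\in y_i+\frac{\rho_i}H\{-H,\dots,H\}$ for all $i$. Put $\mathcal C=\mathcal G+\mathcal U$. The size bound follows from Fact 2.6 and $d\le N$.

Take $v=\theta^\circ-\theta^*$ and the corresponding $v'$. Consider a record with $\mathrm{sl}_z(\theta^\circ)\ge2\tau$, where $\tau=\tau(a_z)$. By the first property, its slack at $\theta^*+v'$ lies between its slacks at $\theta^*$ and at $\theta^\circ$. If $\langle a_z,v\rangle<\tau$, both of these are at least $\tau$. Otherwise the second property applies. In either case $\mathrm{sl}_z(\theta^*+v')\ge\tau/(d\kappa)^2$.

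Finally, some $\hat\theta\in\mathcal G$ has $|\langle v_i,\hat\theta-\theta^*\rangle|\le\rho_i/H$ for all $i$. Then $|\langle a_z,\hat\theta-\theta^*\rangle|\le d\kappa\,\rho(a_z)/H\le\tau/(d\kappa)^2$. So $\hat\theta+v'$ satisfies record $z$. ∎

### 4.3 The Algorithm

> **Algorithm $\mathcal A_{\rm Feasibility}$**
>
> (i) Let $s=\lceil\log_2(100d)\rceil$, $m=ds$ and $\beta_0=1/(200m)$. Start $\mathcal A_{\rm Reweight}$ with privacy parameters $(\varepsilon/2,\delta)$, rate $p=1/K$, and $M$ as in Lemma 4.2.
>
> (ii) For $i=1,\dots,d$: ask up to $s$ fresh copies of the query of Lemma 3.6, for the aggregator of Lemma 4.2. Let $(v_i,\rho_i,y_i)$ be the first answer other than $\perp$. If there is none, stop and output $0$.
>
> (iii) Construct $\mathcal C$ as in Lemma 4.5. Output a point of $\mathcal C$ by the exponential mechanism with parameter $\varepsilon/2$, where the score is the number of satisfied records.

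**Theorem 4.6** (Restatement of Theorem 1.3). *$\mathcal A_{\rm Feasibility}$ is $(\varepsilon,\delta)$-differentially private. If $S$ is feasible, then with probability at least $0.9$ the number of violated constraints is at most*
$$d\,(\log^*X)^2\cdot\mathrm{poly}\Big(\frac1\varepsilon,\ \log\frac{nN\log^*X}{\delta}\Big)+O\Big(\frac{d\log(2N\kappa)}\varepsilon\Big).$$

*Proof.*

**Utility.** By Lemma 3.6, except with probability $d\cdot0.08^s+2m\beta_0\le0.02$, each triple exists and is good for the weights of the round that produced it. By Theorem 3.3 with $\beta=0.05$, all weights outside a set $R$ of at most $20m$ records stay at least $1/e$.

Let $A=[n]\setminus R$ and $q'=q/e$. Sampling fewer constraints can only increase widths, so (4) implies the assumption of Lemma 4.3. By Lemmas 4.3 and 4.5, some point of $\mathcal C$ violates at most $20m+O(KMLd\log(2nN))$ records. With probability $0.99$, the exponential mechanism adds $O(d\log(2N\kappa)/\varepsilon)$ to this number.

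**Privacy.** The data is accessed only through $\mathcal A_{\rm Reweight}$ and the exponential mechanism. ∎

## 5 From Robust Estimators to Private Ones

Let $g$ map lists of records to $\mathbb R^D$.

**Definition 5.1.** A dataset $S$ is *$(p,\alpha,r)$-stable* for $g$ around $\theta$ if $\Pr_{T\sim pw}[\|g(S_T)-\theta\|\le r]\ge0.9$ for every $w\in[0,1]^n$ with $\sum_z(1-w_z)\le\alpha n$.

This follows from the usual notion of robustness. Call a sample *robust* if $g$ is within $r$ of $\theta$ after every deletion of at most a $2\alpha$ fraction of it. Suppose that an i.i.d. sample of any size at least $t/2$ is robust with probability $0.999$, and that $\alpha t$ exceeds a large constant.

Let $S$ be i.i.d. and $p=t/n$. By Markov's inequality, with probability $0.98$ over $S$, a rate-$p$ subsample is non-robust and of size at least $t/2$ with probability at most $0.05$. A set $T\sim pw$ arises from such a subsample by deleting at most $\alpha t$ records in expectation. Chernoff's bound then shows that $S$ is $(p,\alpha,r)$-stable.

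### 5.1 The Algorithm

> **Algorithm $\mathcal A_{\rm Estimate}$**
>
> (i) Start $\mathcal A_{\rm Reweight}$ with $M=1$ and $p=t/n$.
>
> (ii) Choose a randomly shifted grid of side $200Dr$. Ask the mode query that returns the cell containing $g(S_T)$. If the answer is $\perp$, output $0$. Otherwise let $o$ be the center of the cell, and let $\rho=100D^{3/2}r$.
>
> (iii) Repeat $\lceil\log_2(100D^{3/2})\rceil$ times. Let $\Pi$ be the projection onto the ball of radius $\rho$ around $o$. Ask the mean query $(\Pi g(S_T)-o)/\rho$ a total of $D$ times, and let $y$ be the average answer. Set $o\leftarrow o+\rho y$ and then $\rho\leftarrow r+\rho/2$.
>
> (iv) Output $o$.

**Theorem 5.2** (Restatement of Theorem 1.4). *Let $m=O(D\log 2D)$ be the number of queries above, and let $n\ge\max\{Kt,\ \sqrt{20Ktm}/\alpha\}$. Then $\mathcal A_{\rm Estimate}$ is $(\varepsilon,\delta)$-differentially private. If $S$ is $(t/n,\alpha,r)$-stable for $g$ around $\theta$, then with probability at least $0.9$ the output is within $3r$ of $\theta$.*

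*Proof.*

**Utility.** By Theorem 3.3, with probability $0.95$ the lost weight never exceeds $\sqrt{20Ktm}\le\alpha n$. With probability $0.99$, the ball of radius $r$ around $\theta$ lies in one cell. That cell has probability at least $0.9$, so it is returned, and $\|o-\theta\|\le\rho$.

Step (iii) preserves this inequality. The projected estimate is within $r$ of $\theta$ with probability at least $0.9$, and is always within $2\rho$. So its mean is within $r+0.2\rho$ of $\theta$ under each of the $D$ weight vectors. The same holds for the average of these means. The averaged noise has covariance $I/(256kD)$, so its norm is at most $0.3$ except with probability $e^{-k}$. Hence the new center is within $r+\rho/2$ of $\theta$. After the last repetition, $\rho\le3r$.

**Privacy.** This is immediate from Theorem 3.3. ∎

## 6 Open Questions

The main question of [KMST20] is not resolved here: can general halfspaces be learned privately from $\tilde O(d\log^*X)$ samples? By Theorem 3.3, a nearly linear dependence on $d$ would follow from an algorithm that asks $\tilde O(d)$ queries about subsamples of size $\tilde O(d)$ and tolerates reweighting. The algorithm of Section 4 has this form, but it relies on a public, well-conditioned set of normals.

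The square on $\log^*X$ in Theorem 4.6 comes only from Lemma 3.6. Can private aggregators be composed without this loss? It would also be useful to make the last step of $\mathcal A_{\rm Feasibility}$ efficient, and to reduce the overhead $K=O(k^{13}/\varepsilon^4)$, which we did not try to optimize.

## A Missing Proofs

### A.1 Implementing $\mathcal A_{\rm Reweight}$

The array $G$ is exponentially long, but the algorithm needs only $F$, the vector $r$, and the $n\times n$ covariance matrix $Q_GQ_G^\top$. The value $F$ is an expectation by definition. We show that the other two are expectations as well.

Let the variables $\chi_\omega$ be independent, each equal to $CM+1$ with probability $1/(CM+1)$ and to $0$ otherwise. They have mean $1$ and variance $CM$. Write $w\chi$ for the coordinatewise product; the sampling rates $pw_\omega\chi_\omega/M$ are at most $1$. Taylor expansion around $w$ gives
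$$w_\omega\,\partial_\omega F(w\chi)=\frac1{\sqrt{CM}}\sum_{J\not\ni\omega}G_{J\cup\{\omega\}}\prod_{\omega'\in J}\frac{\chi_{\omega'}-1}{\sqrt{CM}} .$$
The products on the right are orthonormal. Put $I_{\omega,\omega'}=\mathbb E\langle w_\omega\partial_\omega F(w\chi),\,w_{\omega'}\partial_{\omega'}F(w\chi)\rangle$. Then
$$r_z=CM\sum_{\omega\in\Omega_z}I_{\omega,\omega},\qquad(Q_GQ_G^\top)_{z,z'}=\sum_{\omega\in\Omega_z}\sum_{\omega'\in\Omega_{z'}}I_{\omega,\omega'} .$$
A first derivative of $F$ is $p/M$ times the expected difference of two evaluations of $\phi$. So each $I_{\omega,\omega'}$ has a bounded unbiased estimator that evaluates $\phi$ four times. For mode queries, the inner products are equality tests.

Consequently, with $\mathrm{poly}(n,M,K,1/\zeta)$ evaluations, one round can be simulated so that its answer is within $\zeta$ in total variation. Under a suitable coupling, its new state is within $\zeta$ in expected Euclidean distance. By Lemma 3.5, moving the state by a distance $\zeta$ changes the law of all later answers by at most $2\zeta/c\le\zeta$ in total variation.

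Replacing the rounds one at a time shows that the whole simulation is within $2m\zeta$ of the exact algorithm. Take $\zeta=\min\{\delta,\beta\}/(10m)$. The simulation is then $(\varepsilon,2\delta)$-differentially private, and the probability of every event about its answers changes by less than $\beta$.

### A.2 Optimality of Theorem 1.2

We use the fingerprinting bound of [BUV14]. For every $n'$ there is a distribution on binary matrices with $n'$ rows and $\tilde O(n'^2)$ columns for which the following task is impossible under $(1,o(1/n'))$-differential privacy: with probability $2/3$, output a word that agrees with every constant column.

Consider a $(1,o(1/n))$-differentially private algorithm with the following guarantee, for $p=t/n$ and $m\ge t\ge20$. With probability $0.9$, it answers $m$ mean queries within $1/4$, under weights that are at least $1/e$ outside one set $R$ of at most $n/100$ records. Ignoring rounding, split the dataset into $t/20$ labeled blocks of $n'=20n/t$ rows. Place the input matrix in a random block, and fill the other blocks with independent matrices from the same distribution.

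For each block and column, ask whether the subsample contains a row of that block with a $1$ in that column. The value is $0$ for an all-zero column. For an all-one column it is at least $1-e^{-10/e}>0.9$, provided that at most half of the block lies in $R$. This holds for at least $98\%$ of the blocks.

The position of the input block is independent of the dataset. So rounding its answers solves the fingerprinting task with probability at least $0.88$. The $20m/t$ queries available to each block must therefore be fewer than the $\tilde O(n'^2)$ columns. This gives $n=\tilde\Omega(\sqrt{tm})$.
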